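# False Discovery Bounds for Compressive Anomaly Detection with a Shared Sensing Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressive imager applies the same random matrix to every pixel, so its tests at different pixels are dependent. The existing guarantee for the Benjamini–Hochberg procedure avoids this dependence by requiring the matrix to preserve all distances in the scene. The number of detectors must then grow with the number of pixels. This paper determines what happens without that requirement. If p-values are calibrated over the draw of a Gaussian matrix, the worst-case false discovery rate at nominal level $\delta$ lies between $\delta\ln(1/\delta)+\delta$ and $\delta\ln(1/\delta)+27\delta$, for every number of detectors.

The upper bound rests on a new inequality. For chi-square statistics built from one Gaussian matrix, the Simes test at level $t$ has size at most $t+95t^{4/3}$. This covers two-sided Gaussian tests in any dimension and under any correlation, where the best earlier bound was $et$. The lower bound builds Falconer's digital sundial into the dictionary, so that a scene fixed in advance behaves as if it had seen the matrix.

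## 1 Introduction

A few random projections of a spectrum can reveal whether it belongs to a known dictionary, even when they are too few to reconstruct it. Krishnamurthy, Willett and Raginsky [1] built an anomaly detector on this observation. It computes a nearest-neighbor residual at each pixel, converts the residual to a p-value, and applies the Benjamini–Hochberg (BH) procedure [2].

Their analysis conditions on the sensing matrix. It assumes that the matrix nearly preserves all distances among the $M$ pixels and the $m$ dictionary elements, which in general takes on the order of $\log(M+m)$ detectors. An instrument, however, has a fixed number of detectors and may be used on arbitrarily large scenes. Its matrix will then distort some pixels badly.

One can allow for the distortion by computing each p-value over the draw of the matrix as well as the noise. Every p-value is then valid, but all of them depend on the same matrix. We ask how many false discoveries this sharing can cause.

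### 1.1 Problem formulation

We start from the whitened model of [1],

$$y_i=\alpha_iAf_i^*+n_i\in\mathbb R^K,\qquad i=1,\dots,M, \tag{1}$$

with the following ingredients:

- The scene $f_1^*,\dots,f_M^*$ and the dictionary $\mathcal D$, of size $m$, consist of unit vectors in $\mathbb R^N$. Both are fixed before $A$ is drawn.
- The strengths $\alpha_i>0$ are known.
- The matrix $A$ has independent $\mathcal N(0,1/K)$ entries.
- The noise vectors $n_i\sim\mathcal N(0,I)$ are independent of each other and of $A$.

For a tolerance $\tau\in[0,\sqrt2)$, pixel $i$ is *null* if $\|f_i^*-f\|\le\tau$ for some $f\in\mathcal D$, and *anomalous* otherwise. The test statistic is

$$d_i=\min_{f\in\mathcal D}\|y_i-\alpha_iAf\|.$$

### 1.2 Performance metric

Given ordered p-values $p_{(1)}\le\dots\le p_{(M)}$, let $R$ be the largest $k$ with $p_{(k)}\le k\delta/M$, or zero if there is none. BH at level $\delta$ rejects the $R$ smallest p-values. If $V$ of these belong to null pixels, the false discovery rate is

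$$\mathrm{FDR}=\mathbb E\left[\frac{V}{\max(R,1)}\right].$$

The expectation is over both the matrix and the noise.

### 1.3 Previous investigations

Anomaly detection from random projections is studied in [1] and, without FDR control, in [3].

BH controls the FDR at level $\delta$ under independence [2] and under positive regression dependence [4]. Under arbitrary dependence the guarantee loses a factor of about $\ln M$ [4].

Su [5] linked the FDR to the *Simes statistic* of the $n$ null p-values,

$$S=\min_{1\le k\le n}\frac{n\,p_{(k)}}{k}. \tag{2}$$

He showed that the inequality $\mathbb P(S\le t)\le t$ implies $\mathrm{FDR}\le\delta+\delta\ln(1/\delta)$, whatever the non-null p-values are. He also showed that this is essentially attained by an adversary who sets the non-null p-values after seeing the null ones. The inequality for $S$ holds under independence [6] and under certain forms of positive dependence [7]. Those results do not cover general Gaussian correlations.

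Dobriban [8] recently showed that BH can exceed its nominal level for correlated two-sided Gaussian tests, and Lei [9] showed that the inflation factor is unbounded. In the other direction, Wei [10] proved the dimension-free bound $\mathbb P(S\le t)\le et$ for two-sided Gaussian tests, and $2et$ for one-sided tests. This gives FDR bounds of order $\delta\ln(1/\delta)$ with leading coefficients $e$ and $2e$. Wei left the sharp leading coefficient open.

These results do not settle our question. The null statistics in (1) have $K$ degrees of freedom, and the scene cannot react to $A$.

### 1.4 Contributions

- We prove that the Simes inequality holds *up to a factor $1+O(t^{1/3})$*, uniformly in the number of tests, their correlations and $K$ (Theorem 1).
- We show that a fixed dictionary can hide or reveal an anomaly according to *any prescribed property of the kernel* of the sensing matrix (Theorem 2). This uses Falconer's theorem on prescribed projections [11], which extends work of Davies [12].
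- We determine the *worst-case FDR* of the detector up to an additive $O(\delta)$, for every $K$ (Theorem 3). In particular, the number of detectors need not depend on $M$ (Corollary 1).
- For Gaussian nulls with unrestricted non-null p-values, the setting of Wei's theorem, we show that the *sharp leading coefficient is 1* (Section 4).

## 2 Calibrating compressive observations

Let $\bar F(r)=\mathbb P(\chi_K\ge r)$, where $\chi_K$ is the norm of a standard Gaussian vector in $\mathbb R^K$. We use the p-values

$$p_i=\bar F(d_i/\nu_i),\qquad \nu_i^2=1+\alpha_i^2\tau^2/K. \tag{3}$$

To see that they are valid, form the standard Gaussian matrix $G=[\sqrt K A,\ n_1,\dots,n_M]$. Suppose that $\|f_i^*-f\|\le\tau$ for some $f\in\mathcal D$. Then $y_i-\alpha_iAf=Gw_i$, where the vector $w_i=(\alpha_i(f_i^*-f)/\sqrt K,\ e_i)$ has norm at most $\nu_i$. Hence every null pixel satisfies

$$p_i\ge\bar F(\|Gv_i\|),\qquad v_i=w_i/\|w_i\|, \tag{4}$$

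and the right-hand side is uniform on $[0,1]$.

Some recalibration is necessary when $K$ is fixed. Take a one-element dictionary $\{f\}$ and $M$ null pixels at distance $\tau>0$ from $f$, displaced along orthogonal tangent directions. As $M\to\infty$, the largest value of $\|A(f_i^*-f)\|$ tends to infinity in probability, so the distance-preservation hypothesis of [1] fails. At large signal strength, the p-value formula of [1] then gives an FDR approaching one.

The following theorem controls the joint behavior of the variables in (4).

**Theorem 1.** *Let $G$ be a matrix with $K\ge1$ rows and independent $\mathcal N(0,1)$ entries, and let $v_1,\dots,v_n$ be arbitrary unit vectors. The Simes statistic of the p-values $\bar F(\|Gv_j\|)$ satisfies*

$$\mathbb P(S\le t)\le t\,\min\{e,\ 1+95\,t^{1/3}\},\qquad 0<t\le1. \tag{5}$$

The proof is in Appendix A. Orthogonal vectors give $\mathbb P(S\le t)=t$, so the leading term cannot be improved.

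The factor $e$ comes from replacing an order statistic of $-\ln p$ by the mean of all the larger ones, which is a convex function of $G$. To remove that factor we average over a narrow range of ranks only. The resulting trimmed mean is not convex, but it is nearly monotone as any one test statistic grows. Gaussian isoperimetry then limits the range over which the failures of monotonicity can accumulate.

## 3 Anomalous signal detection

### 3.1 Dictionaries that respond to the sensing matrix

Su's adversary needs to know the null p-values, and in (1) these depend on a matrix that is drawn after the scene is chosen. The next theorem shows that this ordering offers no protection.

**Theorem 2.** *Let $G$ be a standard Gaussian $K\times N$ matrix with $N\ge K+2$. Let $\mathcal E$ be any Borel family of subspaces of $\mathbb R^N$ of codimension $K$, and let $\eta\in(0,1)$. There is a finite nonempty set $\mathcal V\subset\mathbb R^N$ of vectors of norm greater than one such that, with probability at least $1-\eta$,*

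$$\min_{v\in\mathcal V}\|Gv\|<\eta\ \text{ if }\ker G\in\mathcal E,\qquad \min_{v\in\mathcal V}\|Gv\|>1/\eta\ \text{ if }\ker G\notin\mathcal E.$$

The proof is in Appendix B. To use the theorem, we surround an anomaly by dictionary elements at offsets approximately $\tau v$, for $v\in\mathcal V$. The anomaly then looks nominal when the kernel lies in $\mathcal E$, and is conspicuous otherwise.

### 3.2 The worst-case FDR

Let $\mathrm{FDR}^*_K(\delta)$ be the supremum of the FDR of BH at level $\delta$ applied to (3). The supremum is over $N$, $M$, $\tau$, the strengths, the dictionary and the scene. Our main result is the following.

**Theorem 3.** *For every $K\ge1$ and $\delta\in(0,1)$,*

$$\delta\ln\frac1\delta+\delta\ \le\ \mathrm{FDR}^*_K(\delta)\ \le\ \delta\ln\frac1\delta+27\,\delta. \tag{6}$$

*Moreover, $\mathrm{FDR}^*_K(\delta)\le e\,\delta\ln(1/\delta)$ when $\delta\le1/e$.*

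The proof is in Appendix C. We note several consequences and limitations.

1. To guarantee an FDR of $q$ on all scenes, it is necessary and sufficient to lower the BH level to $(1+o(1))\,q/\ln(1/q)$ as $q\to0$. The correction does not involve $M$, $m$, $N$ or $K$.
2. The loss is caused by sharing the matrix. With an independent matrix at each pixel, the p-values (3) would be independent and the FDR would be at most $\delta$. With a shared matrix and $\delta=0.05$, it can exceed $0.19$.
3. The lower bound uses small $\tau$, strong signals, and a dictionary whose size we do not bound. It leaves room for better guarantees when $m$ is small relative to $K$.
4. The constant 27 is not optimized. At conventional levels, $e\delta\ln(1/\delta)$ is the better of the two upper bounds.

### 3.3 Number of detectors

The detector also retains its power with $K$ independent of $M$. Write $\Lambda(x)=(x-1-\ln x)/2$.

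**Corollary 1.** *Let $\gamma>1$ and $\zeta\in(0,1)$. Suppose that $\rho M\ge1$ of the anomalous pixels satisfy $1+\alpha_i^2\|f_i^*-f\|^2/K\ge\gamma^2\nu_i^2$ for all $f\in\mathcal D$. If*

$$K\ge\max\left\{\frac{\ln(2/(\rho\delta))}{\Lambda(\gamma)},\ \frac{\ln(m/\zeta)}{\Lambda(1/\gamma)}\right\},$$

*then the expected fraction of these pixels missed by BH is at most $2\zeta$, and the FDR obeys the upper bounds of Theorem 3.*

*Proof.* By the chi-square Chernoff bound and a union bound over $\mathcal D$, each such pixel has $d_i^2\ge\gamma K\nu_i^2$ except with probability at most $me^{-K\Lambda(1/\gamma)}\le\zeta$. When this inequality holds, $p_i\le e^{-K\Lambda(\gamma)}\le\rho\delta/2$.

Let $X$ be the fraction of these pixels for which it fails. If $X\le1/2$, BH rejects all the others. The missed fraction is therefore always at most $2X$, and $\mathbb EX\le\zeta$. ∎

## 4 Extension to correlated Gaussian tests

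When $K=1$, the variables $Gv_j$ form an arbitrary centered Gaussian vector with unit variances. Theorem 1 therefore applies to two-sided Gaussian tests under any correlation matrix.

The upper-bound argument in Appendix C uses nothing about the non-null p-values. Hence BH satisfies

$$\mathrm{FDR}\le\delta\ln(1/\delta)+27\delta$$

whenever the null p-values are two-sided and come from jointly Gaussian statistics. For one-sided tests the same holds with a larger constant in place of 27, as explained at the end of Appendix A.

If the non-null p-values are unrestricted, Su's adversary matches the leading term. The sharp leading coefficient in that setting is therefore 1. We do not claim a matching lower bound when the non-null statistics must also be jointly Gaussian with the null ones.

## 5 Conclusion

Sharing one random sensing matrix across a scene inflates the worst-case FDR of the nearest-neighbor anomaly detector by a factor $\ln(1/\delta)+O(1)$, whatever the number of detectors. After correcting for this factor, no distance-preservation assumption is needed for FDR control.

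Two questions remain. The lower bound in (6) would be exact if $\mathbb P(S\le t)\le t$ held in Theorem 1, and we do not know whether it does. We also do not know the worst case for dictionaries of a fixed size.

## Appendix A: Proof of Theorem 1

We use two classical results.

- **Anderson's inequality** [13]. If $X$ is a centered Gaussian vector, possibly degenerate, and $C$ is a symmetric convex set, then $\mathbb P(X+xB\in C)$ is nonincreasing in $x\ge0$ for every fixed $B$.
- **Gaussian isoperimetry** [14]. If $\mathbb P(G\in C)\ge1/2$, then $\mathbb P(\operatorname{dist}(G,C)>r)\le e^{-r^2/2}$.

In this appendix, matrices carry the Frobenius norm and inner product.

### A.1 Notation

Put $H=-\ln\bar F$. The density of $\chi_K$ is log-concave, so $H$ is an increasing convex bijection of $[0,\infty)$. Moreover,

$$\frac1{H'(r)}=\int_0^\infty(1+y/r)^{K-1}e^{-ry-y^2/2}\,dy\ \ge\int_0^\infty e^{-ry-y^2/2}\,dy\ \ge\frac1{r+1}.$$

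The last step holds because $\int_0^\infty(r+y)e^{-ry-y^2/2}dy=1$, and the mean of $y$ under the weight $e^{-ry-y^2/2}$ is at most $\sqrt{2/\pi}$. In particular $H(1)\le3/2$, and

$$H(u)\ge3/2\quad\Longrightarrow\quad H'(u)\le2u. \tag{7}$$

The functions $T_j(X)=H(\|Xv_j\|)$ are even and convex in the matrix $X$. Each $T_j(G)$ is a standard exponential variable.

We identify index $j$ with the interval $((j-1)/n,\,j/n]$. An index set $I\subset(0,1]$ can then have any Lebesgue measure $|I|\le1$. Write $\operatorname{av}_I$ for the average over $I$, and define

$$L(X)=\sup_{|I|>0}\ \big[\operatorname{av}_IT(X)+\ln|I|\big].$$

This function is finite, even and convex, and $L(G)\ge-\ln S$.

For each index $i$ we decompose

$$G=G_i+x\,\theta v_i^T,\qquad G_i=G(\mathrm{Id}-v_iv_i^T),\quad x=\|Gv_i\|,\quad\theta=Gv_i/x. \tag{8}$$

The variables $G_i$, $\theta$ and $x$ are independent.

### A.2 A maximal inequality

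**Lemma 1.** *For every $\ell$ and $i$, we have $\mathbb P(L(G_i)>\ell)\le\mathbb P(L(G)>\ell)\le e^{1-\ell}$.*

*Proof.* The first inequality is Anderson's inequality applied to (8) and the set $\{L\le\ell\}$. For the second, assume $\ell\ge1$, and for $s\ge0$ put

$$Z(s)=\frac{e^s}n\sum_j\,(T_j(G)-s)_+ .$$

Then $\mathbb EZ(s)=1$. If $\operatorname{av}_IT+\ln|I|>\ell$, the choice $s=\operatorname{av}_IT-1$ gives $Z(s)\ge e^s|I|>e^{\ell-1}$. It therefore suffices to prove $\mathbb P(\sup_sZ(s)>\lambda)\le1/\lambda$.

For a symmetric convex set $C$,

$$\mathbb E[Z(s)1_C]=\frac1n\sum_j\int_0^\infty re^{-r}\,\mathbb P(G\in C\mid T_j=s+r)\,dr .$$

By (8) and Anderson's inequality, this is nonincreasing in $s$.

Given $s_1<\dots<s_q$, the sets $C_k=\{Z(s_1)\le\lambda,\dots,Z(s_k)\le\lambda\}$ are symmetric and convex. Let $C_0$ be the whole space. Then

$$\lambda\,\mathbb P(C_q^c)\le\sum_{k=1}^q\mathbb E\big[Z(s_k)(1_{C_{k-1}}-1_{C_k})\big]\le\mathbb EZ(s_1)+\sum_{k=1}^{q-1}\mathbb E\big[(Z(s_{k+1})-Z(s_k))1_{C_k}\big]\le1 .$$

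Continuity of $Z$ completes the proof. ∎

Lemma 1 gives $\mathbb P(S\le t)\le et$. For $K=1$ this bound is due to Wei [10].

### A.3 Trimmed means

Fix $\ell\ge12$, and set

$$\epsilon=e^{-\ell/3},\qquad t=e^{-\ell-\epsilon}.$$

For $a\ge0$, let $Q(a;X)$ be the average of the decreasing rearrangement of $T(X)$ over $[(1-\epsilon)e^{-a},\,e^{-a}]$. Equivalently,

$$Q(a;X)=\min_{|J|=(1-\epsilon)e^{-a}}\ \ \max_{I\cap J=\emptyset,\ |I|=\epsilon e^{-a}}\operatorname{av}_IT(X). \tag{9}$$

The function $W(a;X)=Q(a;X)-a$ is jointly continuous and has two immediate properties.

- **(P1)** If $T\ge a+w$ on a set of measure $e^{-a}$, then $W(a)\ge w$.
- **(P2)** If $W(a)\ge w$, then $T\ge a+w$ on a set of measure $(1-\epsilon)e^{-a}$.

Let $\psi(w)=\min\{1,(w-\ell)_+/\epsilon\}$. Define

$$\Psi(a;X)=\psi\Big(\max_{0\le a'\le a}W(a';X)\Big)\quad\text{for }a\ge0,$$

and $\Psi(a;X)=0$ for $a<0$. This is the distribution function of a measure $\pi_X$ on $[0,\infty)$ of mass at most one, concentrated on $\{a:W(a;X)\ge\ell\}$. By (P1), $\pi_G$ has mass exactly one when $S\le t$.

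**Lemma 2.** *Fix $G_i$ and $\theta$, and put $\beta_i=(L(G_i)-2\ell/3)_+/\epsilon$. For every $a$, the function*

$$x\mapsto\Psi(a;\,G_i+x\theta v_i^T)+\beta_i\ln x$$

*is nondecreasing on $(0,\infty)$.*

*Proof.* Assume $a\ge0$, and write $x$ in place of the matrix argument. Let $0<x<x'$ and $\mu=x/x'$. Convexity gives

$$T_j(x)\le\mu T_j(x')+(1-\mu)T_j(0).$$

In (9), use the set $J$ that is optimal at $x'$. Every $I$ of measure $\epsilon e^{-a}$ has $\operatorname{av}_IT(0)\le b+a$, where $b=L(G_i)+\ell/3$. Hence

$$W(a;x)-b\le\mu\,\big(W(a;x')-b\big).$$

This step is an instance of the subadditivity inequality for trimmed means in [15].

The same inequality holds for the running maximum $w(x)=\max_{0\le a'\le a}W(a';x)$. If $w(x)>\ell$, it gives

$$w(x')\ge w(x)+\Big(\frac{x'}x-1\Big)(w(x)-b)\ge w(x)-\Big(\frac{x'}x-1\Big)\epsilon\beta_i .$$

Since $\psi$ is nondecreasing and $1/\epsilon$-Lipschitz,

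$$\Psi(a;x')\ge\Psi(a;x)-\beta_i(x'/x-1).$$

This also holds if $w(x)\le\ell$, because then $\Psi(a;x)=0$. Subdividing $[x,x']$ ever more finely replaces $x'/x-1$ by $\ln(x'/x)$. ∎

### A.4 Most large statistics settle quickly

The error term in Lemma 2 is unbounded in $x$. We show next that only a bounded range of $\ln x$ matters.

In the notation of (8), say that index $i$ *settles* at $G$ if $T_i(G)\ge\ell$ and

$$\Psi\big(H(33x)-\ell;\ G_i+\lambda x\,\theta v_i^T\big)=1\quad\text{for all }\lambda\ge33. \tag{10}$$

For fixed $G_i$ and $\theta$, this is a closed condition on $x$.

Let $\Omega$ be the event that $G$ is within distance $2\sqrt\ell$ of the set $\{L\le2\}$. That set has probability at least $1-1/e$ by Lemma 1. Isoperimetry therefore gives $\mathbb P(\Omega^c)\le e^{-2\ell}$.

**Lemma 3.** *On $\Omega$, for every $a\ge0$, the indices that have $T_i(G)\ge a+\ell$ and do not settle form a set of measure less than $\epsilon e^{-a}$.*

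*Proof.* Let $I$ be any set of measure $\epsilon e^{-a}$ on which $T(G)\ge a+\ell$. It suffices to find an index in $I$ that settles.

Put $u=H^{-1}(a+\ell)$ and $h=H'(u)$. For $j\in I$, let $B_j=(Gv_j)v_j^T/\|Gv_j\|$, a matrix of norm one, and let $\bar B=\operatorname{av}_IB$. Every matrix $X$ satisfies

$$\|Xv_j\|\ge\langle X,B_j\rangle\ge u+\langle X-G,B_j\rangle .$$

The tangent line to $H$ at $u$ then gives

$$T_j(X)\ge a+\ell+h\,\langle X-G,B_j\rangle,\qquad j\in I. \tag{11}$$

Choose $X$ with $L(X)\le2$ and $\|X-G\|\le2\sqrt\ell$. Averaging (11) over $I$ and adding $\ln|I|=-a-\ell/3$ yields

$$2\ge\frac{2\ell}3-2\sqrt\ell\,h\|\bar B\|.$$

Since $\ell\ge12$, it follows that $16h^2\|\bar B\|^2\ge\ell$.

Choose $i\in I$ with $\langle B_i,\bar B\rangle\ge\|\bar B\|^2$. Set $\Delta=16h$ and $Y_j=h\Delta\langle B_i,B_j\rangle_+$. Then $0\le Y_j\le h\Delta$ and $\operatorname{av}_IY\ge\ell$.

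There must be some $y>0$ for which $Y\ge y$ on a fraction at least $e^{1-y}/\epsilon$ of $I$. Otherwise we would have

$$\operatorname{av}_IY\le\int_0^\infty\min\{1,e^{1-y}/\epsilon\}\,dy=2+\ell/3<\ell .$$

Such a $y$ satisfies $1\le y\le h\Delta$. Put $a'=a+y-1\ge0$.

Write $x=\|Gv_i\|\ge u$, so that $G_i+x'\theta v_i^T=G+(x'-x)B_i$. Whenever $x'\ge x+\Delta$, inequality (11) shows that $T\ge a'+\ell+1$ at this matrix on a set of measure at least $e^{-a'}$. By (P1), $\Psi(a')=1$ there.

Finally, (7) gives $\Delta\le32u$. Hence $x+\Delta\le33x$ and

$$a'+\ell\le H(u)+h\Delta\le H(u+\Delta)\le H(33x).$$

Thus (10) holds. ∎

### A.5 Completion of the proof

Define

$$\xi_i=1_{\{i\text{ settles}\}}\int 1_{\{a+\ell\le T_i(G)\}}\,e^{a+\ell}\,\pi_G(da).$$

By (P2) and Lemma 3,

$$\frac1n\sum_i\xi_i\ge(1-2\epsilon)e^\ell\quad\text{on }\{S\le t\}\cap\Omega. \tag{12}$$

To bound $\mathbb E\xi_i$, condition on $G_i$ and $\theta$. Parametrize the ray (8) by $s=T_i$, which has density $e^{-s}$. Write

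$$x(s)=H^{-1}(s),\qquad \phi(s',s)=\Psi\big(s'-\ell;\ G_i+x(s)\theta v_i^T\big).$$

Let $\mathcal A\subset[\ell,\infty)$ be the closed set of values of $s$ at which $i$ settles. Using $e^{a+\ell-s}=\int_{s-\ell-a}^\infty e^{-r}dr$ and Fubini's theorem, we obtain

$$\mathbb E[\xi_i\mid G_i,\theta]=\int_0^\infty e^{-r}\int_{\mathcal A}\big[\phi(s,s)-\phi(s-r,s)\big]\,ds\,dr. \tag{13}$$

Suppose that $\mathcal A$ is nonempty, and put $s_1=\min\mathcal A$ and $s_2=H(33x(s_1))$. The bracket in (13) is nonnegative. It vanishes for $s\ge s_2+r$, because then $\phi(s-r,s)\ge\phi(s_2,s)=1$ by (10). We may therefore replace $\mathcal A$ by $[s_1,s_2+r]$ to get an upper bound.

Let $g(s)=\phi(s,s)\in[0,1]$. For $s<s_1+r$ we use $\phi(s-r,s)\ge0$. For $s\ge s_1+r$, Lemma 2 gives

$$\phi(s-r,s)\ge g(s-r)-\beta_i\big[\ln x(s)-\ln x(s-r)\big].$$

After telescoping, the inner integral in (13) is at most

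$$\int_{s_2}^{s_2+r}g(s)\,ds+\beta_i\int_0^r\ln\frac{x(s_2+y)}{x(s_1+y)}\,dy\ \le\ r\,(1+\beta_i\ln33).$$

The last step uses the concavity of $\ln x(s)$ and the identity $x(s_2)=33x(s_1)$.

Thus $\mathbb E[\xi_i\mid G_i,\theta]\le1+\beta_i\ln33$, which also holds when $\mathcal A$ is empty. Lemma 1 gives $\mathbb E\beta_i\le e^{1-2\ell/3}/\epsilon=e\epsilon$, so $\mathbb E\xi_i\le1+10\epsilon$. By (12),

$$\mathbb P(S\le t)\le e^{-2\ell}+e^{-\ell}\,\frac{1+10\epsilon}{1-2\epsilon}=te^{\epsilon}\Big(\epsilon^3+\frac{1+10\epsilon}{1-2\epsilon}\Big)\le t\,(1+14t^{1/3}),$$

where we used $\epsilon\le e^{-4}$ and $\epsilon=(te^\epsilon)^{1/3}$.

As $\ell$ ranges over $[12,\infty)$, this covers all $t\le t_0=\exp(-12-e^{-4})$. For $t>t_0$ we have $1+95t^{1/3}>e$, so Lemma 1 suffices. This proves (5). ∎

*One-sided tests.* For $K=1$, take $H(r)=-\ln\mathbb P(\mathcal N(0,1)\ge r)$ on $\mathbb R$, with $T_j(X)=H(Xv_j)$, $x=Gv_i$ and $\theta=1$. The new $L$ exceeds the two-sided one by at most $\ln2$, so both tails in Lemma 1 are at most $2e^{1-\ell}$. Sections A.3–A.5 do not use evenness, (7) still holds, and $x>0$ whenever $T_i\ge\ell$. Running these sections with the set $\{L\le3\}$ and with $\ell\ge18$ gives $\mathbb P(S\le t)\le t+O(t^{4/3})$.

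## Appendix B: Proof of Theorem 2

We use two published results.

- **Falconer's theorem** [11]. Let $1\le K<d$. Suppose that a set $E_\Pi\subset\Pi$ is given for each $K$-dimensional subspace $\Pi$ of $\mathbb R^d$, and that $\{(\Pi,y):y\in E_\Pi\}$ is Borel. Then there is a Borel set $E\subset\mathbb R^d$ such that, for almost every $\Pi$, the orthogonal projection of $E$ onto $\Pi$ differs from $E_\Pi$ by a Lebesgue-null subset of $\Pi$.
- **Choquet's capacitability theorem** [16, Chapter 1]. The probability that a random closed subset of $\mathbb R^d$ meets a Borel set $E$ is the supremum of its probabilities of meeting compact subsets of $E$.

Identify $\mathbb R^{N-1}$ with the hyperplane of vectors whose last coordinate is one, and write $G=[G_0,g]$. Almost surely, $\ker G$ meets this hyperplane in the flat $y+\Pi^\perp$, where $\Pi$ is the row space of $G_0$ and

$$y=-G_0^T(G_0G_0^T)^{-1}g\in\Pi.$$

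The pair $(\Pi,y)$ determines $\ker G$. The subspace $\Pi$ is uniformly distributed, and given $G_0$, the point $y$ has a density in $\Pi$.

Let $E_\Pi$ be the set of $y$ for which the corresponding kernel lies in $\mathcal E$, and take $E$ from Falconer's theorem. The flat $y+\Pi^\perp$ meets $E$ exactly when $y$ lies in the projection of $E$. Hence, almost surely,

$$\ker G\cap E\ne\emptyset\iff\ker G\in\mathcal E .$$

By Choquet's theorem, there is a compact $E_0\subset E$ for which this equivalence fails with probability at most $\eta/3$. If $E_0$ is empty, replace it by one point of the hyperplane, which the kernel almost surely misses.

By compactness, $D=\min_{v\in E_0}\|Gv\|$ is zero if the kernel meets $E_0$ and positive otherwise. Choose $\lambda>1$ with

$$\mathbb P(0<\lambda D\le1/\eta)\le\eta/3.$$

Choose $r>0$ with $\mathbb P(r\|G\|_{\mathrm{op}}\ge\eta)\le\eta/3$, and let $\mathcal V\subset\lambda E_0$ be a finite $r$-net of $\lambda E_0$. Its points have norm at least $\lambda>1$, and

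$$\lambda D\le\min_{v\in\mathcal V}\|Gv\|\le\lambda D+r\|G\|_{\mathrm{op}} .$$

The conclusion holds outside the three exceptional events. ∎

## Appendix C: Proof of Theorem 3

### C.1 Upper bounds

We use Su's linking argument [5]. We may assume that there is at least one null pixel. If BH makes $V\ge1$ false rejections, the $V$th smallest null p-value is at most $R\delta/M$. By (4), the Simes statistic of the variables $\bar F(\|Gv_i\|)$ over the null pixels then satisfies $S\le R\delta/V$. Since also $S\le1$,

$$\mathrm{FDR}\le\mathbb E\min\{1,\delta/S\}=\delta+\delta\int_\delta^1\frac{\mathbb P(S\le t)}{t^2}\,dt . \tag{14}$$

The upper bound in (6) follows from (5), because

$$\int_0^1\min\{e-1,\,95t^{1/3}\}\,\frac{dt}t=3(e-1)\Big(1+\ln\frac{95}{e-1}\Big)<26 .$$

Inserting $\mathbb P(S\le t)\le\min\{1,et\}$ in (14) instead gives $e\delta\ln(1/\delta)$ for $\delta\le1/e$.

### C.2 Lower bound

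Fix $\eta\in(0,1)$. We first describe an informed adversary, following the idea of [5], and then reproduce its behavior with a fixed scene.

**Step 1: an informed adversary.** Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. Their Simes statistic $S$ is uniform [6]. Let $k$ be the smallest index attaining the minimum in (2).

By the Glivenko–Cantelli theorem, the minimum of $nU_{(j)}/j$ over those $j$ with $U_{(j)}>\eta\delta/2$ tends to one in probability. Since $S$ is uniform, we can fix $n$ so large that

$$\mathbb P(U_{(k)}\le\eta\delta/2)\ge1-\eta. \tag{15}$$

Fix an integer $c\ge1/\eta$, and put

$$n_1=\lfloor\eta cn\rfloor,\qquad M=cn+n_1,\qquad z=\min\Big\{n_1,\ \big(\lfloor MU_{(k)}/\delta\rfloor+1-ck\big)_+\Big\}.$$

On the event in (15), the truncation at $n_1$ has no effect. On that event,

$$U_{(k)}<\frac{\delta(ck+z)}M,\qquad \frac{ck}{ck+z}\ge\kappa_\eta(S):=\min\Big\{1,\ \frac1{(1+\eta)S/\delta+\eta}\Big\}. \tag{16}$$

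Suppose that each $U_j$ is the p-value of $c$ null pixels. Suppose also that $z$ of the $n_1$ anomalies have p-values below $\delta/M$, and the others have p-values above $\delta$.

By (16), BH makes at least $ck+z$ rejections, and at most $z$ of them are correct. Thus $V/R\ge\kappa_\eta(S)$. The conditions on the p-values are strict inequalities, so this conclusion survives sufficiently small perturbations of them.

**Step 2: reading $z$ from the kernel.** Let $G$ be a standard Gaussian $K\times N_0$ matrix with $N_0\ge\max\{n,K+2\}$, and take $U_j=\bar F(\|Ge_j\|)$. Then $z$ is a Borel function of $(\|Ge_j\|)_{j\le n}$, and it is locally constant at almost every point.

Let $P$ be the orthogonal projection onto $(\ker G)^\perp$. We have

$$N_0\|Pe_j\|^2=(Ge_j)^T(GG^T/N_0)^{-1}Ge_j,$$

and $GG^T/N_0$ tends to the identity in probability as $N_0\to\infty$. Let $\tilde z$ be the value of the same function at $(\sqrt{N_0}\,\|Pe_j\|)_{j\le n}$. It depends only on $\ker G$. Fix $N_0$ so large that $\mathbb P(\tilde z\ne z)\le\eta$.

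For each $l=1,\dots,n_1$, apply Theorem 2 to the family $\{\tilde z<l\}$, with a sufficiently small error parameter. We obtain finite sets $\mathcal V_l$ such that, with probability at least $1-\eta$, simultaneously for all $l$,

$$\bar F\Big(\min_{v\in\mathcal V_l}\|Gv\|\Big)\ \begin{cases}<\delta/M,&l\le\tilde z,\\ >\delta,&l>\tilde z.\end{cases} \tag{17}$$

**Step 3: the dictionary and the scene.** Extend $\mathbb R^{N_0}$ by new orthonormal vectors $b_0,\dots,b_{n_1}$, and let $G$ consist of the first $N_0$ columns of $\sqrt KA$. For small $\tau>0$, take the unit-norm dictionary

$$\mathcal D=\{b_0\}\ \cup\ \bigcup_{l=1}^{n_1}\Big\{\tau v+\sqrt{1-\tau^2\|v\|^2}\;b_l:\ v\in\mathcal V_l\Big\}.$$

The scene has two kinds of pixels.

- For each $j\le n$, there are $c$ copies of $(1-\tau^2/2)\,b_0+\tau\sqrt{1-\tau^2/4}\;e_j$. These unit vectors are at distance exactly $\tau$ from $b_0$, so they are null.
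- There is one copy of each of $b_1,\dots,b_{n_1}$. These are anomalous, because every $v\in\mathcal V_l$ has norm greater than one.

Give all pixels the strength $\alpha=\tau^{-2}$, and let $\tau\to0$ with $A$ and the noise held fixed. The common scale $\nu$ in (3) tends to infinity, and $\alpha\tau/\nu\to\sqrt K$.

Almost surely the vectors $Ab_l$ are distinct. The normalized residual between a pixel near $b_l$ and a dictionary element near $b_{l'}$, with $l'\ne l$, therefore tends to infinity. It follows that

$$\frac{d_i}\nu\to\|Ge_j\|\ \text{ for a null pixel of type }j,\qquad \frac{d_i}\nu\to\min_{v\in\mathcal V_l}\|Gv\|\ \text{ for the anomaly }b_l .$$

With probability at least $1-3\eta$, the events in (15) and (17) occur and $\tilde z=z$. The limiting p-values are then those of the adversary in Step 1. By Fatou's lemma,

$$\mathrm{FDR}^*_K(\delta)\ge\mathbb E\,\kappa_\eta(S)-3\eta .$$

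Since $S$ is uniform, the right-hand side tends to $\int_0^1\min\{1,\delta/s\}\,ds=\delta+\delta\ln(1/\delta)$ as $\eta\to0$. ∎

## References

[1] K. Krishnamurthy, R. Willett and M. Raginsky. Target detection performance bounds in compressive imaging. arXiv:1112.0504.

[2] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. B* 57:289–300, 1995.

[3] J. E. Fowler and Q. Du. Anomaly detection and reconstruction from random projections. *IEEE Trans. Image Process.* 21:184–195, 2012.

[4] Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29:1165–1188, 2001.

[5] W. J. Su. The FDR-linking theorem. arXiv:1812.08965.

[6] R. J. Simes. An improved Bonferroni procedure for multiple tests of significance. *Biometrika* 73:751–754, 1986.

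[7] S. K. Sarkar. Some probability inequalities for ordered MTP$_2$ random variables: a proof of the Simes conjecture. *Ann. Statist.* 26:494–504, 1998.

[8] E. Dobriban. The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

[9] L. Lei. How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

[10] Z. Wei. Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

[11] K. J. Falconer. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.* (3) 53:48–64, 1986.

[12] R. O. Davies. On accessibility of plane sets and differentiation of functions of two real variables. *Proc. Cambridge Philos. Soc.* 48:215–232, 1952.

[13] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6:170–176, 1955.

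[14] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30:207–216, 1975.

[15] P. Embrechts, H. Liu and R. Wang. Quantile-based risk sharing. *Oper. Res.* 66:936–949, 2018.

[16] I. Molchanov. *Theory of Random Sets*. Springer, 2005.
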